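\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Sv}{\mathbf{S}}
\newcommand{\Wv}{\mathbf{W}}
\newcommand{\Yv}{\mathbf{Y}}
\DeclareMathOperator{\Ein}{Ein}
\DeclareMathOperator{\mmse}{mmse}
\allowdisplaybreaks

\title{On the Capacity Upper Bound for the Oversampled\\
Wiener Phase Noise Channel: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the upper bound of Barletta and Rini on the capacity of the discrete-time oversampled Wiener phase noise (OWPN) channel under an average power constraint.
The original derivation treats the phase as the state of a non-linear filter and solves a Riccati recursion for its Fisher information.
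We replace this analysis with a single piece of side information, after which each symbol is affected by only one Gaussian phase variable.
The bound then follows (i) for transmit power $P\ge 11$, from elementary entropy inequalities alone, and (ii) for $P<11$, from a Gamma test density and a one-parameter estimation inequality.
The proof holds for every $P>0$, every oversampling factor and every positive frequency noise variance, with no loss in the constants.
In particular, it covers the parameters for which the phase term of the bound is zero, where a step of the original derivation fails.
\end{abstract}

\section{Introduction}

When the phase of an oscillator drifts within a symbol interval, a receiver can gain by taking several samples per symbol.
The oversampled Wiener phase noise (OWPN) channel is the basic model for this situation.
The gain is limited because each sample is noisy: measuring the phase takes time, and during that time the phase moves.
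Barletta and Rini \cite{BR20} expressed this limitation as a closed-form capacity upper bound, which is the main result of their paper.

Here we give a simpler proof of that bound.
The idea is that the limitation is already present when the phase drifts along one fixed curve, scaled by an unknown Gaussian factor.
All the remaining phase noise can be disclosed to the receiver, and there is then no process left to track.

\subsection*{Literature Review}

The relevant work concerns (i) phase noise channels without oversampling, (ii) those with oversampling and (iii) general converse techniques.

\medskip\noindent
$\bullet$ \emph{Without oversampling}, Lapidoth \cite{Lap02} found the high-power behavior of capacity, and Katz and Shamai \cite{KS04} studied the non-coherent and partially coherent channels.
Constant-gap bounds for Wiener phase noise appear in \cite{BR17gap}.

\medskip\noindent
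$\bullet$ \emph{With oversampling}, Ghozlan and Kramer \cite{GK17} showed that the pre-log $3/4$ is achievable when the number of samples per symbol grows as $\sqrt P$.
Barletta and Kramer \cite{BK15} obtained a converse by conditioning on an earlier phase sample, separating amplitude from phase, and keeping only the first phase increment of each symbol.
Barletta and Rini \cite{BR17,BR20} took all the increments into account through the I-MMSE relationship \cite{GSV05} and the Fisher information recursion of \cite{TMN98}.
These three converses are the closest to ours.
Our proof keeps the outline of \cite{BK15}, but retains a weighted combination of the increments in place of the first one.

\medskip\noindent
$\bullet$ Several \emph{converse techniques} are borrowed.
Test densities with a Gaussian tail outside the input range are due to McKellips \cite{McK04} and are developed in \cite{LMW09,TKB15,MW21}.
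The Gamma test density and the accompanying expected logarithm come from \cite{Lap02,LM03}.
Our estimation inequality is an instance of the van Trees argument \cite{GL95}, and pairing such an inequality with I-MMSE is an idea of \cite{BR17,BR20}.
Spreading a rotation gradually over many sites is familiar from Mermin--Wagner arguments in statistical mechanics \cite{Pfi81}.

\subsection*{Contributions}

\noindent
$\bullet$ \textbf{Reduction to one phase variable:}
We bound the OWPN capacity by that of a memoryless channel with one Gaussian phase variable per symbol.
Only geometric series are needed.
This step replaces the Fisher information recursion, its extension to an infinite past and the solution of the Riccati equation.

\smallskip\noindent
$\bullet$ \textbf{Capacity upper bound:}
We deduce the bound of \cite{BR20} for all parameter values.
For $P\ge 11$ the proof uses no estimation theory and gives a slightly smaller bound.
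For $P<11$ it uses the I-MMSE relationship once, for a signal that depends on one scalar parameter.

\subsection*{Organization}

Sec.~\ref{sec:model} defines the channel and Sec.~\ref{sec:known} recalls the bound of \cite{BR20}.
The new proof is in Sec.~\ref{sec:upper}, and its consequence for the degrees of freedom is in Sec.~\ref{sec:gdof}.
Sec.~\ref{sec:conclusion} concludes.
Two calculus inequalities are checked in the Appendix.

\subsection*{Notation}

Logarithms are natural, $j=\sqrt{-1}$, $[x]^+=\max\{x,0\}$ and $[m:n]=\{m,\dots,n\}$.
We write $\h$ for differential entropy, $\gamma$ for Euler's constant and $\mathbf 1$ for the all-ones vector.
We identify $\mathbb C^L$ with $\mathbb R^{2L}$, with real inner product $\langle\cdot,\cdot\rangle$.
A vector of independent $\mathcal{CN}(0,2)$ entries is then a standard Gaussian vector.

\section{System Model}\label{sec:model}

Fix a power $P>0$, a frequency noise variance $\sigma^2>0$ and an integer oversampling factor $L\ge1$.
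Put $p=P/L$ and $s=\sigma^2/L$.
The OWPN channel of \cite{BR20} maps the symbols $X_1^M$ to
\begin{equation}
Y_n=X_{\lceil n/L\rceil}e^{j\Theta_n}+W_n,\qquad
\Theta_n=\Theta_{n-1}+N_n,\qquad n\in[1:ML].
\end{equation}
Here $\Theta_0$ is uniform on $[0,2\pi)$, $N_n\sim\mathcal N(0,s)$ and $W_n\sim\mathcal{CN}(0,2)$.
These variables are mutually independent and independent of the input.
With $\Yv_m$ denoting the $L$ outputs of symbol $m$, the capacity is
\begin{equation}
\Ccal=\Ccal(P,L,\sigma^2)=\lim_{M\to\infty}\frac1M\sup I(X_1^M;\Yv_1^M),
\end{equation}
where the inputs satisfy $M^{-1}\sum_m\E|X_m|^2\le p$.

\section{Known Results}\label{sec:known}

Let $J$ be the positive root of $J^2+pJ=p/s$, that is,
\begin{equation}\label{eq:J}
J=\frac12\sqrt{\frac{P^2}{L^2}+\frac{4P}{\sigma^2}}-\frac{P}{2L}.
\end{equation}
The main result of \cite[Sec.~IV-B]{BR20} is the inequality
\begin{equation}\label{eq:BR}
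\Ccal\le\min\left\{\log(P+2),\
\frac12\log(P+1)+\left[\frac12\log\frac{2\pi}{e}+\frac12\log J\right]^+\right\}.
\end{equation}
Its derivation assigns $\frac12\log(P+1)$ to the input amplitude and the bracket to the input phase.
The quantity $J$ arises there as a steady-state Fisher information.

\begin{rem}\label{rem:gap}
The bracket in \eqref{eq:BR} does not, by itself, always bound the phase rate
$I(\angle X_k;\Yv_k\mid\Theta_{kL+1},|X_k|)$ considered in \cite{BR20}.
The bracket is zero for $J\le e/(2\pi)$.
However, this rate is positive for an input of uniform phase and constant non-zero amplitude, because, with phases taken modulo $2\pi$,
\[
\E[Y_{kL}\mid X_k,\Theta_{kL+1}]=e^{-s/2}X_ke^{j\Theta_{kL+1}}
\]
depends on $\angle X_k$.
The cause is that Fisher information bounds on the line do not carry over unchanged to a periodic parameter; see also \cite{LGMM24}.
The inequality \eqref{eq:BR} is nevertheless true, as we now show without using any result of \cite{BR20}.
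\end{rem}

\section{Capacity Upper Bound}\label{sec:upper}

We first reduce the channel to a memoryless one and then bound the reduced channel at high and at low power.
Throughout, let
\begin{equation}
K=\max\left\{J,\frac{e}{2\pi}\right\},\qquad \lambda=\frac{2\pi K}{e}\ge1,
\end{equation}
so that the bracket in \eqref{eq:BR} equals $\frac12\log\lambda$.
The definition of $J$ enters only through $K^2+pK\ge p/s$, which we write as
\begin{equation}\label{eq:K}
p(1-sK)\le sK^2.
\end{equation}

\subsection{Preliminaries}

We use three standard facts.
The first is that $\h(Y)\le-\E\log\varphi(Y)$ for every probability density $\varphi$, called a test density.
For the other two, let $\Sv$ have finite second moment and let $\Wv$ be an independent standard Gaussian vector.
The Gaussian maximum-entropy bound and $\log(1+x)\le x$ give
\begin{equation}\label{eq:energy}
I(\Sv;\Sv+\Wv)=\h(\Sv+\Wv)-\h(\Wv)\le\tfrac12\E\|\Sv\|^2 .
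\end{equation}
The I-MMSE relationship \cite[Th.~2]{GSV05}, needed only at low power, states that
\begin{equation}\label{eq:immse}
I(\Sv;\Sv+\Wv)=\frac12\int_0^1\mmse(\rho)\,d\rho,\qquad
\mmse(\rho)=\E\big\|\Sv-\E[\Sv\mid\sqrt\rho\,\Sv+\Wv]\big\|^2 .
\end{equation}

For $u>0$ and $q\in[0,1)$, define the \emph{reduced channel} with input $U\in\mathbb C$ by
\begin{equation}\label{eq:reduced}
\Yv=\Sv+\Wv,\qquad S_l=\frac{U}{\sqrt L}\,e^{j(1-q^l)G},\qquad l\in[1:L].
\end{equation}
Here $G\sim\mathcal N(0,u)$, $\Wv$ is standard Gaussian, and $U,G,\Wv$ are independent.
Call $U$ \emph{admissible} if it is circularly symmetric and $\E|U|^2\le P$.
The phase noise in \eqref{eq:reduced} approaches $G$ geometrically, so we compare $\Sv$ with the constant vector
\[
\Sv_0=L^{-1/2}\,Ue^{jG}\,\mathbf 1 .
\]

\begin{lem}\textbf{Reduction to One Phase Variable.}\label{lem:reduction}
For every $u\in(0,1/K]$ there is a $q\in[0,1)$ such that $\Ccal\le\sup I(U;\Yv)$, the supremum being over admissible $U$.
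Moreover, for every such $U$,
\begin{equation}\label{eq:close}
p\sum_{l=1}^Lq^l\le\frac{uK^2}{2},\qquad
\frac12\E\|\Sv-\Sv_0\|^2\le\frac{u^2K^2}{8}.
\end{equation}
\end{lem}

\begin{IEEEproof}
Take $q=[u-s]^+/(u+s)$.
If $q=0$, then \eqref{eq:close} is trivial.
Otherwise $uK\le1$ and \eqref{eq:K} give
\[
p\sum_{l=1}^Lq^l\le\frac{pq}{1-q}=\frac{p(u-s)}{2s}\le\frac{up(1-sK)}{2s}\le\frac{uK^2}{2}.
\]
Since $|e^{jx}-1|\le|x|$, it follows that
\[
\E\|\Sv-\Sv_0\|^2\le up\sum_{l=1}^Lq^{2l}\le u\cdot\frac{q}{1+q}\cdot\frac{pq}{1-q}\le\frac{u^2K^2}{4}.
\]

Now let $\mathbf d=(1-q)(1,q,\dots,q^{L-1})^{\mathsf T}$, whose partial sums are $1-q^l$.
We have $u\|\mathbf d\|^2\le u(1-q)/(1+q)\le s$, so $s\mathbf I-u\mathbf d\mathbf d^{\mathsf T}$ is a covariance matrix.
The $L$ phase increments of symbol $m$ can therefore be generated as
\[
G_m\mathbf d+\mathbf N'_m,\qquad G_m\sim\mathcal N(0,u),\qquad
\mathbf N'_m\sim\mathcal N(0,s\mathbf I-u\mathbf d\mathbf d^{\mathsf T}),
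\]
with all terms independent.
Disclose every $\mathbf N'_m$ to the receiver.
This cannot decrease the mutual information, and the receiver can undo the disclosed rotations without changing the law of the additive noise.
The resulting block $\Yv'_m$ is the output of \eqref{eq:reduced} with phase variable $G_m$ and input
\[
U_m=\sqrt L\,X_m\exp\Big(j\Theta_0+j(1-q^L)\sum_{i<m}G_i\Big).
\]
Given $U_m$, this block is independent of $X_1^M$ and of the earlier blocks.
The chain rule and the concavity of mutual information in the input law yield
\[
I(X_1^M;\Yv_1^M)\le\sum_{m}I(X_1^M,\Yv'_1,\dots,\Yv'_{m-1};\Yv'_m)
\le\sum_mI(U_m;\Yv'_m)\le M\,I(U;\Yv),
\]
where the law of $U$ is the average of the laws of the $U_m$.
This $U$ is admissible, by the power constraint and the uniformity of $\Theta_0$.
\end{IEEEproof}

\subsection{Main Result}

\begin{thm}\textbf{Capacity Upper Bound.}\label{th:main}
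For all $P>0$, $\sigma^2>0$ and integers $L\ge1$, with $J$ as in \eqref{eq:J},
\begin{equation}\label{eq:main}
\Ccal\le\min\left\{\log\Big(1+\frac P2\Big),\
\frac12\log(P+1)+\left[\frac12\log\frac{2\pi}{e}+\frac12\log J\right]^+\right\}.
\end{equation}
In particular, \eqref{eq:BR} holds.
\end{thm}

The first term is the Gaussian bound: in \eqref{eq:reduced}, $I(U;\Yv)\le I(U;\Yv\mid G)\le\log(1+P/2)$.
It remains to prove
\begin{equation}\label{eq:goal}
e^{2\Ccal}\le\lambda(1+P).
\end{equation}

\begin{IEEEproof}[Proof of \eqref{eq:goal} for $P\ge11$]
Apply Lem.~\ref{lem:reduction} with $u=1/K$.
Write an admissible input as $U=Ae^{j\Phi}$, with $\Phi$ uniform and independent of $A\ge0$.
Then $I(U;\Yv)=I(A;\Yv)+I(\Phi;\Yv\mid A)$.

\smallskip\noindent
$\bullet$ \underline{\emph{Amplitude rate:}}
Disclosing $(\Phi,G)$ gives $I(A;\Yv)\le I(A;R)$, where $R=A+Z$ and $Z\sim\mathcal N(0,1)$ is independent of $A$.
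Use the test density
\[
\varphi(r)=\frac1c\exp\left(-\frac{r^2}{2(1+P)}-\frac{r^2-1}{2}\,1_{\{r<0\}}\right),\qquad
c=\sqrt{\frac{\pi(1+P)}2}\left(1+\sqrt{\frac e{P+2}}\right).
\]
Gaussian integration by parts gives $\E[ZR\,1_{\{R<0\}}]=\Pr[R<0]$, and hence
\[
\E[(R^2-1)1_{\{R<0\}}]=\E[AR\,1_{\{R<0\}}]\le0 .
\]
Since $\E R^2\le1+P$, we get $\h(R)\le\log c+\frac12$.
Subtracting $\h(Z)$,
\begin{equation}\label{eq:amp}
I(A;\Yv)\le\frac12\log(1+P)+\log\frac{1+\sqrt{e/(P+2)}}{2}.
\end{equation}

\smallskip\noindent
$\bullet$ \underline{\emph{Phase rate:}}
Let $V=\Phi+G \bmod 2\pi$.
Then
\[
I(\Phi;\Yv\mid A)\le I(\Phi;V)+I(\Phi;\Yv\mid A,V).
\]
The pair $(A,V)$ determines $\Sv_0$, which can be subtracted from $\Yv$.
By \eqref{eq:energy} and \eqref{eq:close}, the last term is thus at most $\frac12\E\|\Sv-\Sv_0\|^2\le\frac18$.
Let $f$ be the density of $G\bmod 2\pi$, so that $I(\Phi;V)=\int f\log(2\pi f)$.
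Jensen's inequality, Parseval's identity and Poisson summation give
\[
e^{I(\Phi;V)}\le2\pi\int_0^{2\pi}f^2=\sum_{k\in\mathbb Z}e^{-k^2/K}
=\sqrt{\pi K}\sum_{k\in\mathbb Z}e^{-\pi^2Kk^2}\le1.03\sqrt{\pi K},
\]
where the last step uses $\pi^2K\ge\pi e/2$.

\smallskip
Adding the two rates, we obtain for every $P>0$
\begin{equation}\label{eq:high}
e^{2\Ccal}\le\left(\frac{1+\sqrt{e/(P+2)}}{2}\right)^{2}(1.03)^2\,e^{1/4}\,\pi K(1+P).
\end{equation}
For $P\ge11$ the fraction is below $0.73$, and $(0.73)^2(1.03)^2e^{1/4}<0.73<2/e$.
This proves \eqref{eq:goal}.
\end{IEEEproof}

\subsection{The Low-Power Case}

At low power we bound amplitude and phase together.
Define
\[
\Ein(b)=\int_0^b\frac{1-e^{-t}}{t}\,dt,\qquad
\kappa(\delta)=\log\Gamma(1-\delta)-(1-\delta)\log(1-\delta)-(1+\gamma)\delta .
\]
The Appendix shows that, for $b\ge0$ and $0\le\delta<1$,
\begin{equation}\label{eq:calculus}
\Ein(b)\le\frac54\log(1+b),\qquad \kappa(\delta)\le\frac{\delta^2}{3(1-\delta)}.
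\end{equation}

\begin{lem}\textbf{Joint Amplitude and Phase Bound.}\label{lem:low}
Let $u$ and $q$ be as in Lem.~\ref{lem:reduction}, let $U$ be admissible and let $0\le\delta<1$.
Put $B=|U|^2/2$ and $v=\frac{u}{1+u}[1-uK^2/P]^+$.
Then
\begin{equation}\label{eq:low}
I(U;\Yv)\le(1-\delta)\log\Big(1+\frac P2\Big)+\kappa(\delta)+\frac{u^2K^2}8
+\E\Big[\delta\Ein(B)-\frac12\log(1+2vB)\Big].
\end{equation}
\end{lem}

\begin{IEEEproof}
We bound the two terms of $I(U;\Yv)=I(U,G;\Yv)-I(G;\Yv\mid U)$.

\smallskip\noindent
$\bullet$ \underline{\emph{Total rate:}}
In $I(U,G;\Yv)=\h(\Yv)-\h(\Wv)$, split $\Yv$ into $\bar Y=L^{-1/2}\sum_lY_l$ and its projection onto the vectors with zero sum.
This projection annihilates $\Sv_0$.
Subadditivity of entropy, \eqref{eq:energy} and \eqref{eq:close} therefore give
\[
I(U,G;\Yv)\le\h(\bar Y)-\log(2\pi e)+u^2K^2/8 .
\]
Here $\bar Y=\bar S+\bar W$, with $|\bar S|\le|U|$ and independent noise $\bar W\sim\mathcal{CN}(0,2)$.
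The variable $\xi=|\bar W|^2/2$ is exponential with mean one.
For a fixed $\bar S$ with $|\bar S|^2/2=b$, averaging over the phase of $\bar W$ gives
\[
\E\log(|\bar Y|^2/2)=\E\log\max\{b,\xi\}=\Ein(b)-\gamma .
\]
The last equality holds because both sides equal $-\gamma$ at $b=0$ and have derivative $\Pr[\xi<b]/b$.
Thus $\E\log(|\bar Y|^2/2)\le\E\Ein(B)-\gamma$, and also $\E|\bar Y|^2/2\le1+P/2$.
The test density
\[
\varphi(y)=\frac{x^{-\delta}e^{-x/\mu}}{2\pi\,\Gamma(1-\delta)\,\mu^{1-\delta}},\qquad
x=\frac{|y|^2}2,\qquad \mu=\frac{1+P/2}{1-\delta},
\]
now yields
\begin{equation}\label{eq:total}
I(U,G;\Yv)\le(1-\delta)\log(1+P/2)+\kappa(\delta)+\delta\,\E\Ein(B)+u^2K^2/8 .
\end{equation}

\smallskip\noindent
$\bullet$ \underline{\emph{Rate taken up by the phase noise:}}
Condition on a value $U\ne0$, and let dots denote derivatives in $G$.
By \eqref{eq:reduced} and \eqref{eq:close},
\[
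\eta:=\|\dot\Sv\|^2=\frac{|U|^2}{L}\sum_{l=1}^L(1-q^l)^2\ge2B\Big[1-\frac{uK^2}{P}\Big]^+,\qquad
\|\ddot\Sv\|^2\le\eta,\qquad\langle\dot\Sv,\ddot\Sv\rangle=0 .
\]
Let $f(g,y)$ be the joint density of $G$ and $\sqrt\rho\,\Sv+\Wv$.
Its score in $g$ is $T=-G/u+\sqrt\rho\,\langle\Wv,\dot\Sv\rangle$, with $\E T^2=1/u+\rho\eta$.
Put $\boldsymbol\Psi=\partial_g(f\dot\Sv)/f=T\dot\Sv+\ddot\Sv$ and $\hat\Sv=\E[\Sv\mid\sqrt\rho\,\Sv+\Wv]$.
Then
\[
\E\langle\Sv-\hat\Sv,\boldsymbol\Psi\rangle=-\eta,\qquad
\E\|\boldsymbol\Psi\|^2\le\eta\,(1+1/u+\rho\eta).
\]
The first identity is an integration by parts in $g\in\mathbb R$.
There are no boundary terms, since $f$ has Gaussian decay in $g$ and $\Sv,\hat\Sv,\dot\Sv$ are bounded.
By Cauchy--Schwarz, $\mmse(\rho)\ge\eta/(1+1/u+\rho\eta)$.
Inserting this in \eqref{eq:immse} and averaging over $U$,
\begin{equation}\label{eq:loss}
I(G;\Yv\mid U)\ge\frac12\E\log\Big(1+\frac{u\eta}{1+u}\Big)\ge\frac12\E\log(1+2vB).
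\end{equation}
Subtracting \eqref{eq:loss} from \eqref{eq:total} proves the lemma.
\end{IEEEproof}

It remains to choose $u$ and $\delta$.

\begin{IEEEproof}[Proof of \eqref{eq:goal} for $P<11$]
We may assume $\lambda(1+P)<(1+P/2)^2$, since otherwise the Gaussian bound gives \eqref{eq:goal}.
Take
\[
w=\min\Big\{\frac{P}{P+2},\frac23\Big\},\qquad u=\frac{2w}{\lambda},\qquad
\delta=\frac{w}{1+w}\le\frac25 .
\]
The assumption gives $\lambda/P<(P+2)^2/(4P(1+P))\le1/(2w(1+w))$.
Also, $(K/\lambda)^2=(e/2\pi)^2<3/16<1/5$.
Hence
\[
u^2K^2<\frac{3w^2}{4}<1,\qquad
\frac{uK^2}{P}=2w\,\frac{K^2}{\lambda^2}\,\frac{\lambda}{P}<\frac1{5(1+w)} .
\]
In particular, Lem.~\ref{lem:reduction} and Lem.~\ref{lem:low} apply.
Using $u\le2w$ and then $w<7/10$,
\[
\lambda v\ge\frac{2w}{1+2w}\cdot\frac{4+5w}{5(1+w)}\ge\frac{5\delta}{4}.
\]
Since $\lambda\ge1$ and $5\delta/2\le1$, concavity of the logarithm and \eqref{eq:calculus} give, for all $b\ge0$,
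\[
\log\lambda+\log(1+2vb)\ge\log\Big(1+\frac{5\delta}2b\Big)\ge\frac{5\delta}2\log(1+b)\ge2\delta\Ein(b).
\]
The expectation in \eqref{eq:low} is therefore at most $\frac12\log\lambda$, whatever the input.
So \eqref{eq:goal} follows once we check that
\begin{equation}\label{eq:last}
\kappa(\delta)+\frac{3w^2}{32}\le\Lambda:=\frac12\log(1+P)-(1-\delta)\log\Big(1+\frac P2\Big).
\end{equation}

For $P\le4$ we have $P=2w/(1-w)$, and
\[
\Lambda=\frac{(1+w)\log(1+w)+(1-w)\log(1-w)}{2(1+w)}\ge\frac{w^2}{2(1+w)},
\]
because the numerator equals $\sum_{k\ge1}w^{2k}/(k(2k-1))$.
On the other side, $\kappa(\delta)\le w^2/(3(1+w))$ by \eqref{eq:calculus}, and $3w^2/32\le w^2/(6(1+w))$.
These add up to \eqref{eq:last}.

For $4\le P\le11$ we have $w=2/3$ and $\delta=2/5$.
Then $\Lambda$ decreases in $P$ and exceeds $0.119$ at $P=11$.
Since $\Gamma(3/5)<1.4892$, the left side of \eqref{eq:last} is $\kappa(2/5)+1/24<0.074+0.042=0.116$.
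This completes the proof of Th.~\ref{th:main}.
\end{IEEEproof}

\section{Generalized Degrees of Freedom}\label{sec:gdof}

The upper bound of \cite{BR20} on the generalized degrees of freedom follows directly.

\begin{cor}\textbf{Degrees of Freedom Upper Bound \cite{BR20}.}
For $\alpha\ge0$ and $\beta\in\mathbb R$,
\[
\limsup_{P\to\infty}\frac{\Ccal(P,\lfloor P^\alpha\rfloor,P^\beta)}{\log P}
\le\frac12+\left[\min\Big\{\frac{\alpha-\beta}2,\frac{1-\beta}4,\frac12\Big\}\right]^+ .
\]
\end{cor}

\begin{IEEEproof}
The equation $J^2+pJ=p/s$ gives $J\le\min\{L/\sigma^2,\sqrt{P/\sigma^2}\}$.
Substitute this in \eqref{eq:main}.
Only the case $P\ge11$ is needed.
\end{IEEEproof}

\subsection*{Discussion}

\begin{rem}
The choice $u=1/K$ balances two terms.
Hiding a rotation of small variance $u$ limits the phase rate to about $\frac12\log(1/u)$.
The Wiener process needs time to produce that rotation, and the samples taken in the meantime add at most $u^2K^2/8$ nats.
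The sum is smallest when $u$ is of order $1/K$.
\end{rem}

\begin{rem}
The amplitude bound \eqref{eq:amp} uses $A\ge0$, which saves $\log2$ as $P\to\infty$.
This saving more than covers the excess phase rate noted in Rem.~\ref{rem:gap}.
As $P\to\infty$, the bound \eqref{eq:high} lies about $0.38$ nats below the second term of \eqref{eq:BR}, uniformly in $L$ and $\sigma^2$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

We have proved the Barletta--Rini bound on the capacity of the discrete-time OWPN channel for all $P>0$, $\sigma^2>0$ and $L\ge1$.
The proof discloses all the phase noise except one Gaussian variable per symbol, which removes the filtering problem.
At high power, elementary entropy inequalities finish the argument.
At low power, a joint bound on amplitude and phase does.

\begin{thebibliography}{99}

\bibitem{BR20}
L.~Barletta and S.~Rini, ``On the capacity of the oversampled Wiener phase noise channel,'' arXiv:2001.07485, 2020.

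\bibitem{Lap02}
A.~Lapidoth, ``On phase noise channels at high SNR,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2002, pp.~1--4.

\bibitem{KS04}
M.~Katz and S.~Shamai, ``On the capacity-achieving distribution of the discrete-time noncoherent and partially coherent AWGN channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10, pp.~2257--2270, 2004.

\bibitem{BR17gap}
L.~Barletta and S.~Rini, ``Capacity of discrete-time Wiener phase noise channels to within a constant gap,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017, arXiv:1701.04982.

\bibitem{GK17}
H.~Ghozlan and G.~Kramer, ``Models and information rates for Wiener phase noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~4, pp.~2376--2393, 2017.

\bibitem{BK15}
L.~Barletta and G.~Kramer, ``Upper bound on the capacity of discrete-time Wiener phase noise channels,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2015, arXiv:1411.0390.

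\bibitem{BR17}
L.~Barletta and S.~Rini, ``Capacity outer bound and degrees of freedom of Wiener phase noise channels with oversampling,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2017, arXiv:1705.08148.

\bibitem{GSV05}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1261--1282, 2005.

\bibitem{TMN98}
P.~Tichavsk\'y, C.~H. Muravchik, and A.~Nehorai, ``Posterior Cram\'er--Rao bounds for discrete-time nonlinear filtering,'' \emph{IEEE Trans. Signal Process.}, vol.~46, no.~5, pp.~1386--1396, 1998.

\bibitem{McK04}
A.~L. McKellips, ``Simple tight bounds on capacity for the peak-limited discrete-time channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2004.

\bibitem{LMW09}
A.~Lapidoth, S.~M. Moser, and M.~A. Wigger, ``On the capacity of free-space optical intensity channels,'' arXiv:0903.1820, 2009.

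\bibitem{TKB15}
A.~Thangaraj, G.~Kramer, and G.~B\"ocherer, ``Capacity bounds for discrete-time, amplitude-constrained, additive white Gaussian noise channels,'' arXiv:1511.08742, 2015.

\bibitem{MW21}
S.~Ma and M.~Wigger, ``First- and second-moment constrained Gaussian channels,'' arXiv:2102.02388, 2021.

\bibitem{LM03}
A.~Lapidoth and S.~M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~10, pp.~2426--2467, 2003.

\bibitem{GL95}
R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, pp.~59--79, 1995.

\bibitem{Pfi81}
C.-E. Pfister, ``On the symmetry of the Gibbs states in two dimensional lattice systems,'' \emph{Commun. Math. Phys.}, vol.~79, pp.~181--188, 1981.

\bibitem{LGMM24}
X.~Lu, W.~G\'orecki, C.~Macchiavello, and L.~Maccone, ``Number of bits returned by a quantum estimation,'' arXiv:2403.17345, 2024.

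\end{thebibliography}

\appendix[Proof of the Inequalities in \eqref{eq:calculus}]

\noindent
$\bullet$ \underline{\emph{Bound on $\Ein$:}}
Let $F(b)=\frac54\log(1+b)-\Ein(b)$, so that $F(0)=0$.
For $b>0$, the derivative $F'(b)$ has the sign of
\[
g(b)=b-4+4(1+b)e^{-b}.
\]
Since $g''(b)=4(b-1)e^{-b}$, the function $g$ is concave on $[0,1]$ and convex on $[1,\infty)$.
Moreover $g(0)=0$, $g(1)<0$, $g(3)<0$, and $g>0$ on $[4,\infty)$.
Hence $F$ attains its minimum over $[0,3]$ at an endpoint, and it increases on $[4,\infty)$.
It suffices to show that $F\ge0$ on $[3,4]$.
There,
\[
\Ein(b)-\log b=\gamma+\int_b^\infty\frac{e^{-t}}t\,dt\le\gamma+\frac{e^{-3}}3<0.6,
\]
whereas $\frac54\log(1+b)-\log b$ is smallest at $b=4$, where it exceeds $0.62$.

\smallskip\noindent
$\bullet$ \underline{\emph{Bound on $\kappa$:}}
Let $\zeta$ be the Riemann zeta function.
The Taylor series $\log\Gamma(1-\delta)=\gamma\delta+\sum_{k\ge2}\zeta(k)\delta^k/k$ gives
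\[
\kappa(\delta)=\sum_{k\ge2}\frac1k\Big(\zeta(k)-\frac1{k-1}\Big)\delta^k .
\]
Every coefficient is at most $1/3$.
For $k=2$ it equals $(\pi^2/6-1)/2$, and for $k\ge3$ we use $\zeta(k)\le1+1/(k-1)$.
Summing the geometric series proves the bound.

\end{document}
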